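\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}

\begin{document}

\title{Rounding the doubly nonnegative relaxation of the quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove worst-case guarantees for turning a solution of the doubly nonnegative (DNN) relaxation of the quadratic assignment problem (QAP) into a permutation. The data may have arbitrary signs, and quality is measured relative to the range of the objective, so the guarantees apply to minimization. For the Koopmans--Beckmann QAP, a randomized polynomial-time rounding loses a factor $O(\sqrt n)$, and no rounding can improve this by more than $O(\sqrt{\log n})$. For Lawler's general QAP the loss is $O(n^{3/4})$. The best earlier bound in both cases was linear in $n$. Semidefiniteness is essential for the second result: without it the gap can be of order $n/\log n$, while with it the exponent of the worst gap lies between $2/3$ and $3/4$. We also show that a feasible matrix of rank $r$ can be rounded with loss $O(r)$, and that the loss is bounded by a constant for layout problems on planar rectangular grids.
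\end{abstract}

\section{Introduction}

In the quadratic assignment problem (QAP) of Koopmans and Beckmann \cite{KB}, $n$ facilities are placed on $n$ locations by a permutation $\pi$ so as to minimize
\begin{equation}\label{eq:KB}
f(\pi)=\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}+\sum_i C_{i\pi(i)},
\end{equation}
where $A,B,C$ are real matrices and $A,B$ are symmetric. Lawler's general form \cite{Lawler} allows any symmetric cost matrix $Q$ of order $n^2$:
\begin{equation}\label{eq:Lawler}
f(\pi)=\sum_{i,j}Q_{i\pi(i),\,j\pi(j)}.
\end{equation}

The standard lifted relaxation is the linear program of Adams and Johnson \cite{AJ}. Adding a semidefinite constraint gives the doubly nonnegative (DNN) relaxation \cite{ZKRW,PR}, which is used in current exact solvers \cite{QUADS}. Jiang, Zhao and Ding \cite{JZD} proposed to extract permutations from this relaxation. They drive the matrix variable to rank one with a difference of convex functions (DC) penalty, and report optimal solutions for 69 of 107 benchmark instances. Qian et al.\ \cite{QPBQ} later proved that the penalty is exact, and Chen and Soh \cite{CS} gave conditions on the data under which semidefinite relaxations are tight. These results leave two basic questions open. How good a permutation can be extracted from the relaxation in polynomial time? And how far can the DNN bound be from the optimum?

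Let $\fmin$ and $\fmax$ be the extreme values of $f$ over permutations. The ratio $f(\pi)/\fmin$ cannot be bounded in polynomial time unless ${\rm P}={\rm NP}$ \cite{SG}. We therefore use the usual measure of nonconvex quadratic programming \cite{Vavasis,Nesterov}, which is invariant under shifting and scaling the objective. We say that a feasible point $Y$ of a relaxation, with objective value $f(Y)$, can be \emph{rounded with loss $K$} if a randomized polynomial-time algorithm finds a permutation $\pi$ with
\begin{equation}\label{eq:loss}
\fmax-\EE f(\pi)\ \ge\ \frac1K\,\big(\fmax-f(Y)\big).
\end{equation}
For an optimal $Y$, this answers both questions, since it gives
\[
\EE f(\pi)-\fmin\le\Big(1-\frac1K\Big)(\fmax-\fmin),\qquad
\fmin-f(Y)\le (K-1)(\fmax-\fmin).
\]

For data of arbitrary sign, the best earlier approximation factor that we know, by any method, is linear in $n$. Barvinok \cite{Barvinok} approximates $\max|f|$ within a factor $\gamma n$ for any fixed $\gamma>0$; see also \cite{BSt}. For \emph{maximizing} \eqref{eq:KB} with \emph{nonnegative} data, Nagarajan and Sviridenko \cite{NS} obtained the ratio $O(\sqrt n\log^2n)$. Makarychev, Manokaran and Sviridenko \cite{MMS} improved it to $O(\sqrt n)$, and ruled out the ratio $2^{\log^{1-\gamma}n}$ unless NP has randomized quasi-polynomial algorithms. Their guarantee does not transfer to minimization: after the shift that makes the data nonnegative, it may be met by every permutation. In the other direction, \eqref{eq:loss} applied to $-f$ implies the ratio $K$ for nonnegative maximization.

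In this paper, we establish the bounds in Table \ref{tab}. In particular, the semidefinite constraint improves the worst-case gap for Lawler's form by a power of $n$. As far as we know, no such separation was known for the QAP.

\begin{table}[h]
\centering
\caption{Rounding loss. The lower bounds, up to constants, are from Theorem \ref{thm:lower}.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Relaxation & Loss achieved & Lower bound\\ \hline
Koopmans--Beckmann & DNN or linear & $O(\sqrt n)$, Theorem \ref{thm:KB} & $\sqrt{n/\log n}$\\
Lawler & DNN & $O(n^{3/4})$, Theorem \ref{thm:Lawler} & $n^{2/3}/\log^2 n$\\
Lawler & linear & $O(n)$, Remark \ref{rem:LP} & $n/\log n$\\
Lawler, ${\rm rank}(Y)\le r$ & DNN & $O(r)$, Theorem \ref{thm:rank} & \\
$d$-dimensional grid & DNN & $O(d)$, Theorem \ref{thm:grid} & \\ \hline
\end{tabular}
\end{table}

The difficulty with signed data is that no part of the objective can be discarded, since it may cancel the part that is kept. We first reduce the QAP to a bilinear problem in which every assignment carries a free sign. Random signs then remove the cancellations. Swaps with random signs were used for the discrepancy of two graphs by Bollob\'as and Scott \cite{BSc}, and Proposition \ref{prop:plan} is in the spirit of the inequalities of Kwapie\'n and Sch\"utt \cite{KS}. Splitting each row at its $\sqrt n$ largest entries comes from \cite{MMS}. Balancing random choices, single edges and neighborhoods is familiar from nonnegative problems \cite{FKP,CHK}. Here it is carried out for signed costs and for a fractional solution, by means of Lemma \ref{lem:psd}.

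We use the following notation. Throughout, $n\ge4$, constants in $O(\cdot)$ are absolute, and running times count arithmetic operations. An \emph{assignment} is a pair $u=(i,a)$ of a facility and a location. Two assignments $(i,a)$ and $(j,b)$ are \emph{compatible} if $i\ne j$ and $a\ne b$. Vectors indexed by assignments are identified with $n\times n$ matrices, $e_u$ is a standard unit vector, and $x_\pi$ is the matrix of $\pi$. For a matrix $M$ of order $n^2$ we put $M(U,V)=\sum_{u,v}M_{uv}U_uV_v$, and $|M|$ is the entrywise absolute value. We index Kronecker products by $(F\otimes G)_{ia,jb}=F_{ij}G_{ab}$. The all-ones matrix is $E$, and $J=I-E/n$. A matrix is \emph{substochastic} if it is nonnegative and all row and column sums are at most $1$. Finally, $\mathcal B$ is the set of $n\times n$ matrices $U$ such that $|U|$ is substochastic.

\section{The bilinear reformulation of the QAP}

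Write $Y_\pi=x_\pi x_\pi^T$ and $f(Y)=\ip QY$, so that $f(\pi)=f(Y_\pi)$. The DNN relaxation minimizes $f$ over
\[
\Omega=\Big\{Y\succeq0,\ Y\ge0\ \Big|\ \sum_aY_{ia,ja}=\delta_{ij},\ \sum_iY_{ia,ib}=\delta_{ab},\ \ip E Y=n^2\Big\}.
\]
We always write $x_u=Y_{uu}$. The Adams--Johnson polytope $\Lambda$ consists of the symmetric $Y\ge0$ for which $x$ is doubly stochastic and
\begin{equation}\label{eq:AJ}
\sum_{b'}Y_{u,jb'}=\sum_{j'}Y_{u,j'b}=x_u\qquad\text{for all }u,j,b.
\end{equation}
Thus column $u$ of $Y$ is $x_u$ times a doubly stochastic matrix, and $Y_{uv}=0$ for distinct incompatible $u,v$. The next fact is well known.

\begin{lemma}\label{lem:AJ}
$\Omega=\{Y\in\Lambda\mid Y\succeq0\}$.
\end{lemma}
\begin{proof}
The inclusion $\supseteq$ is immediate. Let $Y\in\Omega$ be the Gram matrix of vectors $y_{ia}$. By nonnegativity, distinct incompatible assignments have orthogonal vectors. Hence the $n$ vectors $\sum_ay_{ia}$ have norm $1$. Their sum has norm $n$, so they all equal one vector $y_0$. Likewise $\sum_iy_{ia}=y_0$. Both sums in \eqref{eq:AJ} are therefore $\ip{y_u}{y_0}=x_u$. \qed
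\end{proof}

The average of all $Y_\pi$ is
\begin{equation}\label{eq:bar}
\overline Y=\frac1{n^2}E\otimes E+\frac1{n-1}J\otimes J.
\end{equation}
Its entries are $1/n$ on the diagonal and $1/(n(n-1))$ on compatible pairs.

We now remove the linear part of $f$. Let $\mathcal F$ be the space of $n\times n$ matrices with zero diagonal, and let $\mathcal F_0\subset\mathcal F$ consist of those with zero row and column sums. Denote by $F^\circ$ the orthogonal projection of $F$ onto $\mathcal F_0$. If $F\in\mathcal F$ has row sums $\rho_i$, column sums $\rho'_j$ and total sum $s$, then
\begin{equation}\label{eq:proj}
(F-F^\circ)_{ij}=\alpha_i+\alpha'_j\quad(i\neq j),\qquad
\alpha_i=\frac{(n-1)\rho_i+\rho'_i}{n(n-2)}-\frac{s}{2(n-1)(n-2)},
\end{equation}
where $\alpha'$ is obtained by exchanging $\rho$ and $\rho'$. Indeed, a matrix of this form is orthogonal to $\mathcal F_0$, and this one has the same row and column sums as $F$.

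For a matrix $Q$ of order $n^2$, let $Q^\circ$ be its orthogonal projection onto $\mathcal F_0\otimes\mathcal F_0$. It is supported on compatible pairs, and it is symmetric if $Q$ is. For \eqref{eq:KB} we have $Q^\circ=A^\circ\otimes B^\circ$.

\begin{lemma}\label{lem:lin}
There is a linear function $\ell$, computable in polynomial time, such that $f(Y)=\ell(x)+\ip{Q^\circ}Y$ for all $Y\in\Lambda$.
\end{lemma}
\begin{proof}
The diagonal of $Q$ contributes a linear function of $x$, and the other incompatible pairs contribute nothing. On compatible pairs, $Q-Q^\circ$ is a sum of products $F\otimes G$ with $F,G\in\mathcal F$, in which one factor has the form \eqref{eq:proj}. By \eqref{eq:AJ},
\[
\sum_{i\ne j,\ a\ne b}\alpha_iG_{ab}Y_{ia,jb}=\sum_{i,a}\alpha_ix_{ia}\sum_bG_{ab}.
\]
The other three kinds of terms are treated in the same way. \qed
\end{proof}

Put $\varepsilon=1/(n^2-3n+1)$ and define the symmetric matrix
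\begin{equation}\label{eq:M}
M_{ia,jb}=(1+\varepsilon^2)\,Q^\circ_{ia,jb}+2\varepsilon\, Q^\circ_{ja,ib}.
\end{equation}
For \eqref{eq:KB}, this is $M=(1+\varepsilon)^2A^\circ\otimes B^\circ$. Any large value of the bilinear form $M$ on $\mathcal B\times\mathcal B$ yields a good permutation.

\begin{proposition}\label{prop:four}
Given $U,V\in\mathcal B$, one can sample in polynomial time a permutation $\pi$ with $\fmax-\EE f(\pi)\ge M(U,V)/576$.
\end{proposition}
\begin{proof}
We may assume $M(U,V)\ge0$. Let $h=\lfloor n/2\rfloor$. Choose uniformly two disjoint $h$-sets $S,T$ of facilities and, independently, two disjoint $h$-sets $S',T'$ of locations. Put $J_S={\rm Diag}({\bf 1}_S)-{\bf 1}_S{\bf 1}_S^T/h$, and
\[
\widehat U=J_SUJ_{S'},\qquad \widehat V=J_TVJ_{T'}.
\]

Let $F\in\mathcal F_0$. The entry $(J_SFJ_T)_{ij}$ vanishes unless $i\in S$ and $j\in T$, which for $i\neq j$ has probability $h^2/(n(n-1))$. In that case it is the mean of
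\[
F_{ij}-F_{i'j}-F_{ij'}+F_{i'j'}
\]
over $i'\in S$ and $j'\in T$. This expression is zero if $i'=i$ or $j'=j$. Otherwise, which happens with probability $(1-1/h)^2$, the pair $(i',j')$ is a uniform pair of distinct indices outside $\{i,j\}$. As $F$ has zero row and column sums, the conditional mean is then
\[
F_{ij}+\frac{2F_{ij}}{n-2}+\frac{F_{ij}+F_{ji}}{(n-2)(n-3)}.
\]
Consequently
\[
\EE\, J_SFJ_T=\theta\,(F+\varepsilon F^T),\qquad
\theta=\frac{(h-1)^2(n^2-3n+1)}{n(n-1)(n-2)(n-3)}\ge\frac1{12}.
\]
Applying this to both tensor factors of the symmetric matrix $Q^\circ$ gives
\begin{equation}\label{eq:avg}
\EE\,Q^\circ(\widehat U,\widehat V)=\theta^2M(U,V).
\end{equation}

The matrix $\widehat U$ is supported on $S\times S'$, has zero row and column sums, and lies in $4\mathcal B$. So the positive and negative parts of $\widehat U/2$ are substochastic, with equal row sums and equal column sums. Adding the same nonnegative matrix to both, we get $\widehat U=2(X_1-X_2)$ with $X_1,X_2$ doubly stochastic on $S\times S'$. Using Birkhoff's theorem, sample bijections $\sigma_1,\sigma_2:S\to S'$ whose matrices have means $X_1,X_2$. Independently, obtain $\tau_1,\tau_2:T\to T'$ from $\widehat V$ in the same way.

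Let $\pi_{st}$ be the permutation extending $\sigma_s$ and $\tau_t$. By Lemma \ref{lem:lin},
\[
f(\pi_{11})-f(\pi_{12})-f(\pi_{21})+f(\pi_{22})=2Q^\circ(\sigma_1-\sigma_2,\tau_1-\tau_2).
\]
By \eqref{eq:avg}, the right side has mean $\theta^2M(U,V)/2$. If $\pi$ is the best of the four permutations, the left side is at most $2(\fmax-f(\pi))$. \qed
\end{proof}

Call a random pair $(U,V)\in\mathcal B\times\mathcal B$ a \emph{$K$-witness} for $Y$ if it can be sampled in polynomial time and $K\,\EE M(U,V)\ge|\ip MY|$.

\begin{theorem}\label{thm:red}
If $Y\in\Lambda$ has a $K$-witness with $K\ge1$, then $Y$ can be rounded with loss $O(K)$.
\end{theorem}
\begin{proof}
Let $\pi_0$ solve the linear assignment problem for $\ell$, so that $\ell(x_{\pi_0})\le\ell(x)$. Put $\mu=\max|M_{uv}|$ and $\mu_0=\max|Q^\circ_{uv}|$. Since $\varepsilon\le1/5$, the entries of $|M-Q^\circ|$ are at most $2.2\,\varepsilon\mu_0$, and hence $\mu\ge0.56\,\mu_0$. The entries of a matrix in $\Lambda$ on compatible pairs sum to $n(n-1)\le2.4/\varepsilon$. Therefore
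\[
f(\pi_0)-f(Y)\le\ip{Q^\circ}{Y_{\pi_0}-Y}\le M(x_{\pi_0},x_{\pi_0})+|\ip MY|+20\mu .
\]
Note that $\mu=M(\pm e_u,e_v)$ for suitable $u,v$. Apply Proposition \ref{prop:four} to this pair, to $(x_{\pi_0},x_{\pi_0})$, and to the witness. Let $\pi$ be the best of $\pi_0$ and the three resulting permutations, and put $g=\fmax-\EE f(\pi)$. Then
\[
\fmax-f(Y)=\big(\fmax-f(\pi_0)\big)+\big(f(\pi_0)-f(Y)\big)\le g+576\,(K+21)\,g .
\]
This is \eqref{eq:loss} with loss $O(K)$. \qed
\end{proof}

\section{The rounding algorithm for the DNN relaxation}\label{sec:alg}

Both main theorems use the same sampling procedure. Its input is the following object.

\begin{definition}
A \emph{plan} is a polynomial-size family of terms $(p_t,P^t,R^t,w^t)$, where $p_t\in[0,1]$, the matrices $P^t,R^t$ are substochastic, and $w^t_{uv}\in[0,1]$, such that
\begin{itemize}
\item[(a)] $\sum_tp_tP^t$ and $\sum_tp_tR^t$ are substochastic;
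\item[(b)] $\sum_uP^t_u(w^t_{uv})^2\le1$ for all $t$ and $v$.
\end{itemize}
The \emph{matrix of the plan} is $W_{uv}=\sum_tp_tP^t_uR^t_vw^t_{uv}$.
\end{definition}

\begin{algorithm}[h]
\caption{[Signed sampling from a plan]}\label{alg}
\begin{algorithmic}[1]
\STATE Activate each term $t$ independently with probability $p_t$. Set $\delta=1/18$.
\STATE For each active $t$ and each assignment $u$, independently create a left token $(t,u)$ with probability $\delta P^t_u$ and a right token $(t,u)$ with probability $\delta R^t_u$.
\STATE A token survives if no other token of the same side shares its facility or its location. Let $\Sigma$ and $\Sigma'$ be the assignments of the surviving left and right tokens.
\STATE Let $U_u$, $u\in\Sigma$, be independent random signs. For $v\in\Sigma'$ set $V_v={\rm sign}(\sum_{u\in\Sigma}M_{uv}U_u)$. Set all other entries to zero and return $(U,V)$.
\end{algorithmic}
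\end{algorithm}

\begin{proposition}\label{prop:plan}
Algorithm \ref{alg} returns $U,V\in\mathcal B$ with $\EE M(U,V)\ge\ip{|M|}W/1296$.
\end{proposition}
\begin{proof}
The sets $\Sigma,\Sigma'$ are partial matchings, so $U,V\in\mathcal B$. Khintchine's inequality \cite{Szarek} states that a sum $\sum\pm c_u$ with independent random signs has mean absolute value at least $(\sum c_u^2/2)^{1/2}$. Thus
\begin{equation}\label{eq:khin}
\EE M(U,V)\ge\frac1{\sqrt2}\,\EE\sum_{v\in\Sigma'}\Big(\sum_{u\in\Sigma}M_{uv}^2\Big)^{1/2}.
\end{equation}
Let $\zeta_{tv}$ be the sum of $(w^t_{uv})^2$ over all left tokens $(t,u)$ of the term $t$. If $\zeta_{tv}\le2$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{u\in\Sigma}M_{uv}^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{u:\ \text{left token }(t,u)\text{ survives}}|M_{uv}|\,w^t_{uv}.
\]
Each $v\in\Sigma'$ belongs to exactly one surviving right token. So the right side of \eqref{eq:khin} is at least $\frac12\sum_{t,u,v}|M_{uv}|w^t_{uv}\,\mathbb P(\mathcal E_{tuv})$, where $\mathcal E_{tuv}$ is the event that the left token $(t,u)$ and the right token $(t,v)$ survive and $\zeta_{tv}\le2$.

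These two tokens are created with probability $\delta^2p_tP^t_uR^t_v$. Condition on this. The expected number of other left tokens sharing the facility of $u$ is at most $2\delta$: at most $\delta$ from the term $t$, and at most $\delta$ from the other terms, by (a). The same bound holds for the location of $u$, and for the facility and location of $v$ on the right side. By (b) and Markov's inequality, $\zeta_{tv}-(w^t_{uv})^2$ exceeds $1$ with probability at most $\delta$. Hence $\mathcal E_{tuv}$ has conditional probability at least $1-9\delta=1/2$. The claim follows, since $\delta^2/4=1/1296$. \qed
\end{proof}

Suppose that we can construct a bounded number of plans, with matrices $W_s$, such that
\begin{equation}\label{eq:cover}
\ip{|M|}Y\le\sum_sK_s\ip{|M|}{W_s}.
\end{equation}
Running plan $s$ with probability proportional to $K_s$ gives an $O(\sum_sK_s)$-witness. By Theorem \ref{thm:red}, $Y$ can then be rounded with loss $O(\sum_sK_s)$.

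One kind of plan will be used repeatedly. Let $H\ge0$ be a symmetric matrix of order $n^2$ such that $(\sum_vH_{uv})_u$ is substochastic. The \emph{pair plan} of $H$ has one term for each $(u,v)$, with $p=H_{uv}$, $P=e_u$, $R=e_v$ and $w\equiv1$. Its matrix is $H$.

\begin{remark}\label{rem:LP}
For $Y\in\Lambda$, the pair plan of $Y/n$ gives loss $O(n)$.
\end{remark}

\begin{theorem}\label{thm:KB}
For the Koopmans--Beckmann QAP \eqref{eq:KB}, every $Y\in\Lambda$, and in particular every $Y\in\Omega$, can be rounded with loss $O(\sqrt n)$.
\end{theorem}
\begin{proof}
Write $|M|=F\otimes G$ with $F,G$ symmetric and nonnegative, and let $m=\lfloor\sqrt n\rfloor$. Let $I_j$ index $m$ largest entries of column $j$ of $F$, and let $I'_b$ do the same for column $b$ of $G$. Call a pair $(ia,jb)$ \emph{heavy} if $i\in I_j$, $j\in I_i$, $a\in I'_b$ and $b\in I'_a$.

Let $W_1$ equal $Y/m$ on heavy pairs and zero elsewhere. By \eqref{eq:AJ},
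\[
\sum_a\sum_{j\in I_i}\sum_bY_{ia,jb}=m,\qquad \sum_i\sum_{b\in I'_a}\sum_jY_{ia,jb}=m .
\]
So $W_1$ is the matrix of a pair plan.

For each $j$, there is a nonnegative unit vector $s^j$ with entries at most $m^{-1/2}$ such that $\varphi_j:=\sum_iF_{ij}s^j_i$ satisfies
\begin{equation}\label{eq:phi}
\sum_{i\in I_j}F_{ij}\le\sqrt m\,\varphi_j,\qquad \sum_{i\notin I_j}F_{ij}^2\le\varphi_j^2 .
\end{equation}
To see this, take the better of two candidates. The first is $m^{-1/2}{\bf 1}_{I_j}$. The second is column $j$ of $F$, capped at its $m$-th largest entry and then normalized. If that entry is zero, the first candidate suffices. Define $t^b$ and $\psi_b$ from $G$ in the same way.

The second plan has the single term
\[
p=1,\qquad P=E/n,\qquad R=x,\qquad w_{ia,jb}=m\,s^j_it^b_a .
\]
Here $w\le1$, and (b) holds because $m^2\le n$. Its matrix satisfies
\[
\ip{|M|}{W_2}=\frac mn\sum_{j,b}x_{jb}\varphi_j\psi_b .
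\]

Fix $(j,b)$ and write $Y_{ia,jb}=x_{jb}D_{ia}$ with $D$ doubly stochastic. By the Cauchy--Schwarz inequality and \eqref{eq:phi}, the sum of $F_{ij}G_{ab}D_{ia}$ over $i\notin I_j$, $a\notin I'_b$ is at most $\varphi_j\psi_b$. For $i\notin I_j$ we have $F_{ij}\le\varphi_j/\sqrt m$. So the sum over $i\notin I_j$, $a\in I'_b$ is also at most $\varphi_j\psi_b$, and the same holds for $i\in I_j$, $a\notin I'_b$. If $(u,v)$ is not heavy, then $(u,v)$ or $(v,u)$ is of one of these three types. By symmetry,
\[
\ip{|M|}Y\le m\ip{|M|}{W_1}+\frac{6n}m\ip{|M|}{W_2},
\]
which is \eqref{eq:cover} with $\sum_sK_s=O(\sqrt n)$. \qed
\end{proof}

For Lawler's form there is no product structure to exploit, and we use semidefiniteness instead. For $Y\in\Omega$ with positive diagonal, define
\begin{equation}\label{eq:Z}
D^z_u=\frac{Y_{uz}}{x_z},\qquad Z_{uv}=\sum_z\frac{x_z}n\,D^z_uD^z_v .
\end{equation}
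Each $D^z$ is doubly stochastic, and describes $Y$ conditioned on the assignment $z$. The matrix $Z$ is what one reproduces by conditioning on a random $z$ and then sampling independently. Call $(u,v)$ \emph{supported} if $Z_{uv}\ge Y_{uv}/\sqrt n>0$, and \emph{unsupported} otherwise. This relation is symmetric. The next lemma shows that the unsupported part of $Y$ is spread out.

\begin{lemma}\label{lem:psd}
For every $v$,
\[
\sum_{u:\ (u,v)\text{ unsupported}}\frac{Y_{uv}^2}{x_u}\ \le\ \sqrt n\,x_v .
\]
\end{lemma}
\begin{proof}
Let $c_u=Y_{uv}/x_u$ if $(u,v)$ is unsupported, and $c_u=0$ otherwise. The sum in question is $s=c^TYe_v$. Since $Y\ge0$,
\[
c^TYc\le\sum_uc_u\sum_z\frac{Y_{uz}Y_{zv}}{x_z}=n\sum_uc_uZ_{uv}\le\sqrt n\,s .
\]
Since $Y\succeq0$, we have $s^2\le x_v\,c^TYc\le\sqrt n\,x_vs$. \qed
\end{proof}

\begin{theorem}\label{thm:Lawler}
For Lawler's QAP \eqref{eq:Lawler}, every $Y\in\Omega$ can be rounded with loss $O(n^{3/4})$.
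\end{theorem}
\begin{proof}
It suffices to prove \eqref{eq:cover} for $(Y+\overline Y)/2$, at the cost of a factor $2$. So we may assume that $x_u\ge1/(2n)$ for all $u$. Put $k=\sqrt2\,n^{3/4}$ and $\kappa_{uv}=Y_{uv}/(x_ux_v)$. Lemma \ref{lem:psd} gives, for every $v$,
\begin{equation}\label{eq:kappa}
\sum_{u:\ (u,v)\text{ unsupported}}x_u\kappa_{uv}^2\le\frac{\sqrt n}{x_v}\le k^2 .
\end{equation}
We cover three classes of pairs by three plans.

\emph{Unsupported pairs with $\kappa_{uv}\le k$.} Take one term with $p=1$ and $P=R=x$. Let $w_{uv}=\kappa_{uv}/k$ on this class and $w_{uv}=0$ elsewhere. Condition (b) follows from \eqref{eq:kappa}. The matrix $W_1$ of this plan equals $Y/k$ on the class.

\emph{Unsupported pairs with $\kappa_{uv}>k$.} Let $W_2$ equal $Y/k$ on this class and zero elsewhere. On the class, $Y_{uv}/k\le x_vx_u\kappa_{uv}^2/k^2$. So $\sum_u(W_2)_{uv}\le x_v$ by \eqref{eq:kappa}, and $W_2$ is the matrix of a pair plan.

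\emph{Supported pairs.} Let $\omega_{uv}=Y_{uv}/(kZ_{uv})$ on this class and $\omega_{uv}=0$ elsewhere. Then $\omega$ is symmetric and $\omega_{uv}\le\sqrt n/k\le1$. The terms $(x_z/n,D^z,D^z,\omega)$ would reproduce $Y/k$, but they satisfy (b) only on average over $z$. We correct this by lowering the weights of overloaded assignments and sampling those assignments more often. Define
\[
d(z,v)=1+\Big\lfloor\sum_uD^z_u\omega_{uv}^2\Big\rfloor\in\{1,\dots,n+1\}.
\]
Using $\sum_uY_{uv}=nx_v$ twice, we obtain
\begin{equation}\label{eq:load}
\sum_z\frac{x_z}nD^z_v\,d(z,v)\le x_v+\sum_uZ_{uv}\omega_{uv}^2\le x_v+\frac{\sqrt n}{k^2}\sum_uY_{uv}\le2x_v .
\end{equation}
For each $z$ and each $l\in\{1,\dots,n+1\}$, take the term
\[
p=\frac{x_z}{2n},\qquad P_u=R_u=D^z_u\,{\bf 1}[d(z,u)\ge l],\qquad w_{uv}=\frac{\omega_{uv}}{\sqrt{d(z,v)}} .
\]
Condition (a) follows from \eqref{eq:load}, and (b) from the definition of $d$. The matrix of this plan is
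\[
(W_3)_{uv}=\omega_{uv}\sum_z\frac{x_z}{2n}D^z_uD^z_v\,\frac{\min\{d(z,u),d(z,v)\}}{\sqrt{d(z,v)}} .
\]
For each $z$, the last fraction is at least $1$ for one of the two orders of $u$ and $v$. Hence, on supported pairs,
\[
(W_3)_{uv}+(W_3)_{vu}\ge\frac{\omega_{uv}Z_{uv}}2=\frac{Y_{uv}}{2k}.
\]

Since $|M|$ is symmetric, we conclude that $\ip{|M|}Y\le k\ip{|M|}{W_1+W_2+4W_3}$. \qed
\end{proof}

\begin{remark}
The relaxation need not be solved exactly. If $v^*$ is its optimal value, a feasible $Y$ with $f(Y)\le(v^*+f(\overline Y))/2$ has $\fmax-f(Y)\ge(\fmax-v^*)/2$. Also, the guarantee can be passed to the DC algorithm of \cite{JZD}, which never increases its penalized objective. If it is started from $Y_\pi$, every rank-one point that it reaches represents a permutation at least as good as $\pi$.
\end{remark}

\section{Extensions}

In two situations the loss does not depend on $n$. Both use the algorithmic Grothendieck inequality of Alon and Naor \cite{AN}. For a real matrix $N$, it produces in polynomial time random signs $s_i,t_j$ such that, for all vectors $z_i,z'_j$ of norm at most $1$,
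\begin{equation}\label{eq:AN}
\EE\sum_{i,j}N_{ij}s_it_j\ge\frac12\Big|\sum_{i,j}N_{ij}\ip{z_i}{z'_j}\Big| .
\end{equation}
In this section, $Y\in\Omega$ is the Gram matrix of vectors $y_u$.

{\bf Rank constrained DNN problems}. By \cite{JZD}, the rank-one points of $\Omega$ are exactly the matrices $Y_\pi$. The next result applies to an iterate whose rank has been reduced, but not to one. It is analogous to the bound on Bell violations by the number of outputs \cite{JP}.

\begin{theorem}\label{thm:rank}
For Lawler's QAP, every $Y\in\Omega$ of rank at most $r$ can be rounded with loss $O(r)$.
\end{theorem}
\begin{proof}
The vectors $y_u$ of one facility, or of one location, are orthogonal. So each row and column of $x$ has at most $r$ nonzero entries, and $P_u=\sqrt{x_u/r}$ is substochastic. Sample independent partial matchings $\Sigma,\Sigma'$ whose matrices have mean $P$. Then
\[
\EE\sum_{u\in\Sigma,\ v\in\Sigma'}M_{uv}\Big\langle\frac{y_u}{\sqrt{x_u}},\frac{y_v}{\sqrt{x_v}}\Big\rangle=\frac{\ip MY}r .
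\]
Placing the signs from \eqref{eq:AN} on $\Sigma$ and $\Sigma'$ gives a $2r$-witness. \qed
\end{proof}

{\bf Facility layout on a grid}. Suppose that the locations form a full $L_1\times\dots\times L_d$ grid with all $L_k\ge2$, and that $B$ is the Manhattan distance. The case $d=1$ is the linear arrangement problem, and $d=2$ is the classical plant layout problem.

\begin{theorem}\label{thm:grid}
For such a matrix $B$, any symmetric $A$ and any $C$, every $Y\in\Omega$ can be rounded with loss $O(d)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:KB} we may assume that $n$ is large. Let $L=L_1$ be the longest side. Encode the location $a$ by the vector $p_a$ with coordinates ${\bf 1}[a_k\le l]$, where $1\le k\le d$ and $1\le l<L_k$. Then $B_{ab}=\|p_a-p_b\|^2$ and $\|p_a\|^2\le dL$.

For $a\ne b$, the entry $B^\circ_{ab}$ differs from $-2\ip{p_a}{p_b}$ by terms depending only on $a$ or only on $b$. Such terms contribute nothing to $\ip{A^\circ\otimes B^\circ}Y$, by \eqref{eq:AJ} and $A^\circ\in\mathcal F_0$. Hence
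\[
\ip{A^\circ\otimes B^\circ}Y=-2\sum_{i,j}A^\circ_{ij}\ip{z_i}{z_j},\qquad z_i=\sum_ay_{ia}\otimes p_a .
\]
Here $\|z_i\|^2=\sum_ax_{ia}\|p_a\|^2\le dL$. So \eqref{eq:AN} gives sign vectors $s,t$ with
\[
\EE\, s^TA^\circ t\ge|\ip{A^\circ\otimes B^\circ}Y|/(4dL).
\]

Let $\phi_a={\rm sign}(L+1-2a_1)$. Since $\sum_a\phi_a=0$,
\[
\phi^TB\phi=-2\Big\|\sum_a\phi_ap_a\Big\|^2\le-2\Big(\frac nL\Big)^2\sum_{l=1}^{L-1}\min\{l,L-l\}^2\le-\frac{n^2L}7 .
\]
By \eqref{eq:proj}, $\phi^T(B-B^\circ)\phi=-2\sum_a\alpha_a\phi_a^2=O(ndL)$. As $d\le\log_2n$, we get $\phi^TB^\circ\phi\le-n^2L/8$ for large $n$. Therefore $U=-s\phi^T/n$ and $V=t\phi^T/n$ form a $32d$-witness. \qed
\end{proof}

\section{Worst-case instances}

For a nonconstant $f$, define the \emph{gap} of a relaxation with optimal value $v^*$ as $(\fmax-v^*)/(\fmax-\fmin)$. No rounding of an optimal solution, whatever its running time, has loss smaller than the gap.

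\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all large $n$, there are
\begin{itemize}
\item[(i)] instances of \eqref{eq:KB} whose DNN gap is at least $c\sqrt{n/\log n}$;
\item[(ii)] instances of \eqref{eq:Lawler} whose Adams--Johnson gap is at least $cn/\log n$;
\item[(iii)] instances of \eqref{eq:Lawler} whose DNN gap is at least $cn^{2/3}/\log^2n$.
\end{itemize}
\end{theorem}

Random instances were used for the linear relaxation of \eqref{eq:KB} in \cite{MMS}, and (ii) parallels a bound for non-signalling correlations \cite{APV}. All three constructions perturb $\overline Y$. If $N\in\mathcal F_0\otimes\mathcal F_0$ is symmetric, then $\overline Y+N$ satisfies \eqref{eq:AJ}, and the range of $N$ lies in that of $J\otimes J$. So, by Lemma \ref{lem:AJ} and \eqref{eq:bar},
\begin{equation}\label{eq:pert}
\begin{array}{ll}
\overline Y+N\in\Lambda&\text{ if all }N_{uv}\ge-n^{-2},\\[2pt]
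\overline Y+N\in\Omega&\text{ if in addition }N\succeq-n^{-1}I.
\end{array}
\end{equation}
A \emph{line sum} of $H$ is a sum of $H_{ia,jb}$ over one of the four indices.

\begin{lemma}\label{lem:low}
There is a constant $c_0$ with the following property. Let $H$ be a symmetric nonnegative integer matrix supported on compatible pairs, with line sums at most $\beta n$, where $0<c_0\beta\le1/2$. For the cost $Q=-H$, some $Y\in\Lambda$ satisfies
\[
\fmax-f(Y)\ge\frac{\ip EH}{2c_0\beta n^2}.
\]
If $z^THz\ge-\beta n\|z\|^2$ for all $z$ in the range of $J\otimes J$, then $Y\in\Omega$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:proj} to the first tensor factor and then to the second. This gives $H-H^\circ=H_1+H_2$, where
\[
(H_1)_{ia,jb}=\alpha_i(a,b)+\alpha'_j(a,b)\qquad(i\ne j)
\]
with coefficients $O(\beta)$. The line sums of $H-H_1$ are again $O(\beta n)$. So $H_2$ has the same form with facilities and locations exchanged, also with coefficients $O(\beta)$. In particular, all entries of $H-H^\circ$ are $O(\beta)$.

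Extend the formula for $H_1$ to $i=j$. This changes $H_1$ by a block diagonal matrix of operator norm $O(\beta n)$. The extended matrix vanishes when multiplied by $J\otimes J$ on both sides. The same holds for $H_2$. Thus $z^TH^\circ z=z^THz+O(\beta n)\|z\|^2$ on the range of $J\otimes J$.

By \eqref{eq:pert}, $Y=\overline Y+H^\circ/(c_0\beta n^2)$ is feasible as claimed if $c_0$ is large enough. Moreover, $H^\circ_{uv}\ge1/2$ wherever $H_{uv}\ge1$. Hence
\[
\fmax-f(Y)\ge f(\overline Y)-f(Y)=\frac{\ip H{H^\circ}}{c_0\beta n^2}\ge\frac{\ip EH}{2c_0\beta n^2}.
\]
This proves the lemma. \qed
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:lower}.} Each estimate on the random data below holds with probability $1-o(1)$.

(i) Let $A,B$ be symmetric with zero diagonal and independent random signs above the diagonal. Each $f(\pi)/2$ is a sum of $\binom n2$ independent signs. Hoeffding's inequality and a union bound over the $n!$ permutations give $\fmax-\fmin=O(n^{3/2}\sqrt{\log n})$.

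The row sums of $A$ are $O(\sqrt{n\log n})$, and its operator norm is $O(\sqrt n)$. By \eqref{eq:proj}, the entries of $A-A^\circ$ are $o(1)$, and $A^\circ=J(A+2\,{\rm Diag}(\alpha))J$ has norm $O(\sqrt n)$. The same holds for $B$. So \eqref{eq:pert} shows that $Y=\overline Y-c_1n^{-2}A^\circ\otimes B^\circ$ lies in $\Omega$ for a small constant $c_1>0$. Finally,
\[
f(\overline Y)-f(Y)=c_1n^{-2}\|A^\circ\|_F^2\|B^\circ\|_F^2\ge c_1n^2/2 .
\]

(ii) For each unordered compatible pair, independently let $H_{uv}=H_{vu}$ be $1$ with probability $(\log n)/n$ and $0$ otherwise. Take $Q=-H$. By Chernoff and union bounds, all line sums are $O(\log n)$, $\ip EH\ge\frac12n^3\log n$, and $|f(\pi)|=O(n\log n)$ for all $\pi$. Lemma \ref{lem:low}, with $\beta=O((\log n)/n)$, gives $Y\in\Lambda$ for which $\fmax-f(Y)$ is at least a constant times $n^2$.

(iii) Let $q=\lceil n^{1/3}\rceil$ and $m=\lceil n^2/q\rceil$. Generate independent sets $\Gamma_1,\dots,\Gamma_m$ of assignments as follows. For each set, select $q$ facilities uniformly, and include each assignment of a selected facility independently with probability $1/q$. Let $G=\sum_t{\bf 1}_{\Gamma_t}{\bf 1}_{\Gamma_t}^T\succeq0$. Let $H$ be the restriction of $G$ to compatible pairs, and take $Q=-H$. Chernoff and union bounds show that:
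\begin{itemize}
\item[1.] each $\Gamma_t$ has between $n/(2q)$ and $2n/q$ assignments at each selected facility, and $O(\log n)$ assignments at each location;
\item[2.] each assignment lies in $O(n/q)$ sets, and each facility is selected $O(n)$ times;
\item[3.] for each $(i,a)$ and $j\ne i$, only $O(\log n)$ sets contain $(i,a)$ and select $j$.
\end{itemize}
The means of the five quantities here are of order $n/q$, $1$, $n/q$, $n$ and $1$. Property 1 shows that $\ip EH$ is at least a constant times $n^4/q$. The line sums of $H$ are $O((n/q)\log n)$. For sums over a location this follows from properties 1 and 3, and for sums over a facility from properties 1 and 2.

Write $H=G-G_1-G_2$, where $G_1$ holds the entries with $i=j$, and $G_2$ those with $a=b$ and $i\ne j$. By properties 1 and 2, the row sums of $G_2$, and hence its norm, are $O((n/q)\log n)$. The $i$-th diagonal block of $G_1$ is $R_i^TR_i$. Given the selected facilities, $R_i$ has $O(n)$ rows, $n$ columns and independent Bernoulli$(1/q)$ entries. The matrix Bernstein inequality \cite{Tropp}, with variance parameter $O(n/q)$ and summands of norm at most $1$, gives
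\[
\|R_iJ\|^2\le\|R_i-\EE R_i\|^2=O((n/q)\log n)\qquad\text{for all }i .
\]
So both hypotheses of Lemma \ref{lem:low} hold with $\beta=O((\log n)/q)$. We obtain $Y\in\Omega$ for which $\fmax-f(Y)$ is at least a constant times $n^2/\log n$.

It remains to bound the range of $f$. For a fixed $\pi$, let $k_t$ be the number of assignments of $\pi$ in $\Gamma_t$. The $k_t$ are independent Binomial$(q,1/q)$ variables, and $-f(\pi)=\sum_t\xi_t$ with $\xi_t=k_t(k_t-1)$. Since $\xi_t/q\le k_t$ and $\EE\, k_t^4e^{k_t}=O(1)$,
\[
\EE\,e^{\pm\xi_t/q}\le1\pm\frac{\EE\xi_t}q+\frac{\EE\,\xi_t^2e^{k_t}}{2q^2}\le\exp\Big(\pm\frac{\EE\xi_t}q+O(q^{-2})\Big).
\]
As $m/q^2=O(n)$, Markov's inequality yields
\[
\mathbb P\big(|f(\pi)-\EE f(\pi)|\ge2qn\log n\big)\le2\exp\big(O(n)-2n\log n\big).
\]
The mean does not depend on $\pi$. A union bound gives $\fmax-\fmin=O(n^{4/3}\log n)$, which proves (iii). \qed

\section{Conclusion}

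We have shown that one solution of the DNN relaxation yields a permutation with a sublinear approximation factor for every QAP, with no assumption on the signs of the data. For the Koopmans--Beckmann form, the worst gap of the relaxation is $\sqrt n$ up to a factor $O(\sqrt{\log n})$. For Lawler's form, the DNN relaxation is polynomially stronger in the worst case than the Adams--Johnson relaxation. We have not determined its exact exponent, which lies in $[2/3,3/4]$. Our lower bounds concern these two relaxations and do not exclude better algorithms of another kind. The constants have not been optimized.

\begin{thebibliography}{99}
\bibitem{AJ} Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 16 (1994)
\bibitem{AN} Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35 (2006)
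\bibitem{APV} Amr, A., Palazuelos, C., de Vicente, J.I.: Optimal non-signalling violations via tensor norms. Rev. Mat. Complut. 33 (2020)
\bibitem{Barvinok} Barvinok, A.: Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. Found. Comput. Math. 2 (2002)
\bibitem{BSt} Barvinok, A., Stephen, T.: The distribution of values in the quadratic assignment problem. Math. Oper. Res. 28 (2003)
\bibitem{BSc} Bollob\'as, B., Scott, A.: Intersections of graphs. J. Graph Theory 66 (2011)
\bibitem{CHK} Charikar, M., Hajiaghayi, M., Karloff, H.: Improved approximation algorithms for label cover problems. Algorithmica 61 (2011)
\bibitem{CS} Chen, J., Soh, Y.S.: Exactness conditions for semidefinite relaxations of the quadratic assignment problem. arXiv:2409.08802
\bibitem{FKP} Feige, U., Kortsarz, G., Peleg, D.: The dense $k$-subgraph problem. Algorithmica 29 (2001)
\bibitem{QUADS} Hou, D., Nguyen, T.P.D., Toh, K.-C.: QUADS: an SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131
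\bibitem{JZD} Jiang, Z., Zhao, X., Ding, C.: A proximal DC approach for quadratic assignment problem. arXiv:1908.04522
\bibitem{JP} Junge, M., Palazuelos, C.: Large violation of Bell inequalities with low entanglement. Commun. Math. Phys. 306 (2011)
\bibitem{KB} Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica 25 (1957)
\bibitem{KS} Kwapie\'n, S., Sch\"utt, C.: Some combinatorial and probabilistic inequalities and their application to Banach space theory. Studia Math. 82 (1985)
\bibitem{Lawler} Lawler, E.L.: The quadratic assignment problem. Management Sci. 9 (1963)
\bibitem{MMS} Makarychev, K., Manokaran, R., Sviridenko, M.: Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. ACM Trans. Algorithms 10 (2014)
\bibitem{NS} Nagarajan, V., Sviridenko, M.: On the maximum quadratic assignment problem. Math. Oper. Res. 34 (2009)
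\bibitem{Nesterov} Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9 (1998)
\bibitem{PR} Povh, J., Rendl, F.: Copositive and semidefinite relaxations of the quadratic assignment problem. Discrete Optim. 6 (2009)
\bibitem{QPBQ} Qian, Y., Pan, S., Bi, S., Qi, H.: Error bounds for rank-one DNN reformulation of QAP and DC exact penalty approach. arXiv:2403.11210
\bibitem{SG} Sahni, S., Gonzalez, T.: P-complete approximation problems. J. ACM 23 (1976)
\bibitem{Szarek} Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. 58 (1976)
\bibitem{Tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
\bibitem{Vavasis} Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57 (1992)
\bibitem{ZKRW} Zhao, Q., Karisch, S.E., Rendl, F., Wolkowicz, H.: Semidefinite programming relaxations for the quadratic assignment problem. J. Comb. Optim. 2 (1998)
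\end{thebibliography}

\end{document}
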